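\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Theory for Tempered Fractional Gradient Descent: Acceleration by Vanishing Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tempered Fractional Gradient Descent (TFGD) weights past gradients by fractional coefficients of order $\alpha\in(0,1)$, damped at an exponential rate $\lambda$. Naifar stated an $\mathcal O(1/K)$ bound for its average error on smooth convex losses. Under the same assumptions, we prove that a tempering parameter $\lambda_k$ of order $1/k$ gives the last iterate an error $\mathcal O\big(LR^2/((1-\alpha)^2K^{1+\alpha})\big)$, where $L$ is the smoothness constant and $R$ is the initial distance to a minimizer. No tempering schedule has a better worst-case exponent, and tuning $\alpha$ gives $\mathcal O(LR^2\log^2K/K^2)$. The step size is $1/L$ for $\alpha\le3/5$ and of order $(1-\alpha)^2/L$ otherwise. We also settle the case of constant tempering. Uniformly in $\lambda$, the worst-case average and last-iterate errors are both $\Theta_\alpha(LR^2\min\{K^\alpha,d_{\alpha,\lambda}\}/K)$, where $d_{\alpha,\lambda}=(1-e^{-\lambda})^{-\alpha}$. This corrects the original bound, which has $d_{\alpha,\lambda}$ in the denominator. Under strong convexity, constant tempering reaches accuracy $\delta$ in $\mathcal O_\alpha(\kappa^{1/(1+\alpha)}\log(1/\delta))$ steps, where $\kappa$ is the condition number. The accelerated convex rate can be attained with $\mathcal O_\alpha(\log K)$ stored vectors.
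\end{abstract}

\section{Introduction}\label{sec:intro}

Many optimizers move along a positively weighted sum of past gradients. Geometric weights give the heavy-ball method, which accelerates on quadratics but is much weaker on general convex losses. With constant parameters it has $\mathcal O(1/K)$ guarantees for averaged iterates \cite{ghadimi} and, on coercive losses, for the last iterate \cite{sun}. No constant tuning accelerates it on all smooth strongly convex losses \cite{goujaud}, and no predetermined schedule gives it Nesterov's rate $\mathcal O(1/K^2)$ \cite{ma}. This paper determines what fractional weights can do.

The guarantees we know for fractional methods on general convex losses are not accelerated. Aggarwal \cite{aggarwal} proved $\mathcal O(1/K)$ rates for methods based on fractional derivatives in the parameter. Lee, Lee and Kim \cite{lee} obtained linear convergence for power-law gradient memory under strong convexity and additional hypotheses on the trajectory. The closest acceleration result is due to Yarotsky \cite{yarotsky}. He showed that power-law memory can multiply the convergence exponent of gradient descent by any factor below two on \emph{quadratic} problems with power-law spectra. Finite mixtures of momentum buffers were proposed by Lucas et al.\ \cite{lucas}, and Danilova \cite{danilova} proved rates of heavy-ball type for them.

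Naifar \cite{naifar} introduced TFGD,
\[
\theta_{k+1}=\theta_k-\eta\sum_{j=0}^k w_je^{-\lambda j}\nabla\Loss(\theta_{k-j}),
\]
and called the total weight $d_{\alpha,\lambda}=(1-e^{-\lambda})^{-\alpha}$ the alignment coefficient. Theorem 4.1 of that paper asserts, for $\eta=1/L$ and $R=\|\theta_0-\theta^*\|$, that
\begin{equation}\label{eq:claim}
\frac1K\sum_{k=0}^{K-1}(\Loss(\theta_k)-\Loss^*)\le\frac{LR^2}{2d_{\alpha,\lambda}K}+\frac{C}{\lambda d_{\alpha,\lambda}}e^{-\lambda K}.
\end{equation}
This cannot hold as stated. Multiplying by $K$ and letting $K\to\infty$ would give $\Loss(\theta_0)-\Loss^*\le LR^2/(2d_{\alpha,\lambda})$, which fails for $\Loss(\theta)=L\theta^2/2$ because $d_{\alpha,\lambda}>1$. We use no result of \cite{naifar}. Our contributions are the following.

\begin{enumerate}
\item \textbf{Accelerated last iterate.} With $\lambda_k$ of order $1/k$, TFGD has error $\mathcal O(K^{-1-\alpha})$ on every smooth convex loss with a minimizer. The exponent is optimal among tempering schedules (Theorem \ref{thm:main}). For the order $\alpha=0.6$ used in \cite{naifar} and $\eta=1/L$, the rate is $K^{-1.6}$.
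\item \textbf{Accelerated linear rate.} Under strong convexity, constant tempering suffices for a dependence $\kappa^{1/(1+\alpha)}$ on the condition number, or $\sqrt\kappa\log\kappa$ after tuning $\alpha$ (Theorem \ref{thm:strong}).
\item \textbf{The sharp form of \eqref{eq:claim}.} With constant tempering, the worst-case convex rate is of order $\min\{K^\alpha,d_{\alpha,\lambda}\}/K$. No constant parameters beat $1/K$, so the schedule in the first result is needed (Theorem \ref{thm:constant}).
\item \textbf{Step size of sharp order.} As $\alpha\to1$, the largest step that guarantees convergence for all constant $\lambda$ is of order $(1-\alpha)^2/L$ (Theorems \ref{thm:constant} and \ref{thm:step}).
\end{enumerate}

The main tool is an energy that decreases at a step size independent of the length of the memory (Lemma \ref{lem:energy}). Several other ingredients are borrowed. Writing a power-law kernel as a mixture of exponentials is classical, and is used for optimization in \cite{yarotsky,lee}. Damping of order $1/k$ comes from Nesterov's method and its continuous limit \cite{nesterov,su}; an \emph{increasing} tempering schedule is suggested in \cite{naifar}. The auxiliary point in Lemma \ref{lem:lyap} extends those of \cite{ghadimi,danilova}, and Lemma \ref{lem:overshoot} uses a Zames--Falb multiplier \cite{zames,lessard}. The lower bounds draw on the Huber example of \cite{drori}, the one-sided Huber penalties of \cite{ma} and the polygonal cycles of \cite{goujaud}.

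\subsection*{Comparative Advantages}
\begin{itemize}
\item \textbf{Vs.\ Earlier Fractional Methods}: The accelerated rate holds beyond quadratics and needs no hypothesis on the trajectory or on sublevel sets.
\item \textbf{Vs.\ Step-Size Schedules}: The best exponent for gradient descent with predetermined nonnegative steps is $\log_2(1+\sqrt2)\approx1.27$ \cite{silver,ye}. TFGD exceeds it with $\eta=1/L$.
\item \textbf{Vs.\ Heavy Ball}: Every predetermined schedule with nonnegative steps and momenta in $[0,1)$ has worst-case error $\Omega(K^{-(1+\sqrt5)/2}/\log K)$ \cite{ma}. TFGD is faster once $\alpha>(\sqrt5-1)/2$.
\item \textbf{Vs.\ Nesterov's Method}: The rate $1/K^2$ is optimal for first-order methods in high dimension \cite{nesterov}. Our bound comes within a factor $\mathcal O(\log^2K)$ of it.
\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:assumptions} fix the method and the hypotheses. Section \ref{sec:results} proves the upper and lower bounds. Section \ref{sec:impl} reduces the memory, Section \ref{sec:app} treats logistic classification, and Section \ref{sec:conc} lists open questions.

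\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Fractional Weights]\label{def:weights}
For $0<\alpha<1$, put $\eps=1-\alpha$ and $w_j=\binom{j+\alpha-1}{j}$, so that $\sum_{j\ge0}w_jz^j=(1-z)^{-\alpha}$.
\end{definition}

This is the generating function used in \cite{naifar}, and it yields the total weight $d_{\alpha,\lambda}$. The coefficients are printed there as $\binom\alpha j$, which we read as $|\binom{-\alpha}{j}|$. The numbers $|\binom\alpha j|$ have sum $2$, so by \eqref{eq:huber} below they cannot beat the rate $1/K$ at a fixed step size.

\begin{definition}[TFGD with a Tempering Schedule]\label{def:update}
Given $\lambda_k\ge0$, let $\rho_k=e^{-\lambda_k}$, $\sigma_k=1-\rho_k$ and $g_k=\nabla\Loss(\theta_k)$. The update is
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k-\eta\sum_{j=0}^kw_j\,\rho_{k-j+1}\cdots\rho_k\,g_{k-j}.
\end{equation}
When $\lambda_k>0$, we call $\ell_k=1/\sigma_k$ the memory length. \emph{Constant tempering}, $\lambda_k=\lambda\ge0$, is the method of \cite{naifar}; in this case we drop the index and set $d_{\alpha,0}=\infty$. \emph{Vanishing tempering} is the schedule defined by
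\begin{equation}\label{eq:schedule}
\ell_k=\frac{1000}{1-\alpha}+\frac{k}{10^4}.
\end{equation}
\end{definition}

\begin{definition}[Reference Step Size]\label{def:step}
Set $\bar\eta=1/L$ if $\alpha\le3/5$, and $\bar\eta=(1-\alpha)^2/(100L)$ if $\alpha>3/5$.
\end{definition}

Numerical constants are not optimized. The symbol $\lesssim$ hides factors that depend only on $\alpha$.

\section{Assumptions}\label{sec:assumptions}

\begin{assumption}[Lipschitz Smoothness]\label{as:smooth}
The loss $\Loss:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
The loss is convex and attains its minimum $\Loss^*$ at a point $\theta^*$.
\end{assumption}

Both assumptions are in force throughout, and all our counterexamples satisfy them. We write
\[
x_k=\theta_k-\theta^*,\qquad R=\|x_0\|,\qquad F_k=\Loss(\theta_k)-\Loss^*,\qquad \bar F_K=\frac1K\sum_{k=0}^{K-1}F_k.
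\]
We use the standard inequality \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:interp}
\Loss(\phi)\ge\Loss(\theta)+\ip{\nabla\Loss(\theta)}{\phi-\theta}+\frac1{2L}\|\nabla\Loss(\phi)-\nabla\Loss(\theta)\|^2,
\end{equation}
together with $\|g_k\|^2\le2LF_k$, $F_k\le\ip{g_k}{x_k}$ and $F_0\le LR^2/2$.

\section{Main Results}\label{sec:results}

Let $B$ have the $\mathrm{Beta}(\alpha,1-\alpha)$ distribution. Then $t=1-B$ has density $\frac{\sin\pi\alpha}{\pi}t^{-\alpha}(1-t)^{\alpha-1}$ on $(0,1)$. The symbol $\E$ denotes integration over $B$; the algorithm itself is deterministic. Define
\[
r_k=\rho_kB,\qquad s_k=1-r_k=t+\sigma_kB,\qquad v_k=r_kv_{k-1}+g_k,\quad v_{-1}=0.
\]
Thus $v_k$ is a momentum buffer indexed by $B$, and $\max\{t,\sigma_k\}\le s_k\le t+\sigma_k$. For constant tempering and $k\ge1$, also put
\[
h_k=\sum_{j<k}w_j\rho^j,\qquad H_k=\min\{k^\alpha,d_{\alpha,\lambda}\}.
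\]

\begin{lemma}[Mixture Representation]\label{lem:mix}
The update \eqref{eq:update} is $\theta_{k+1}=\theta_k-\eta\E v_k$, and $\E[1/s_k]=\ell_k^\alpha$ when $\lambda_k>0$. For constant tempering and any positive $\gamma\in[\sigma,1]$,
\begin{equation}\label{eq:moments}
\gamma^{-\alpha}\le\E\frac1{\max\{s,\gamma\}}\le2\gamma^{-\alpha},\qquad \frac12H_k\le h_k\le2H_k.
\end{equation}
\end{lemma}
\begin{proof}
The Beta moments are $\E B^j=w_j$. Unrolling $v_k$ gives the first claim. Summing a geometric series gives $\E[1/(t+\gamma B)]=\gamma^{-\alpha}$ for $0<\gamma\le1$, which contains the second. The first part of \eqref{eq:moments} follows from $\max\{s,\gamma\}\le t+\gamma B\le2\max\{s,\gamma\}$. Finally, $h_k=\E[(1-r^k)/s]$, and $r^k\le1/(1+ks)$ gives
\[
\frac1{2\max\{s,1/k\}}\le\frac{1-r^k}{s}\le\frac1{\max\{s,1/k\}}.
\]
Apply the first part with $\gamma=\max\{\sigma,1/k\}$.
\end{proof}

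Our energy contains a cross term between the gradient and the buffers. The next lemma chooses its weight $\psi$. For a bounded function $\psi$ of $B$, write
\[
\nu=2\E\psi-1,\qquad P_k=\E\frac{\psi^2}{1-r_k^2},\qquad Q_k=\E\Big[(1-\psi)^2\frac{1-r_k}{1+r_k}\Big].
\]

\begin{lemma}[Correction Weight]\label{lem:psi}
Let $\eta\le\bar\eta$, with constant or vanishing tempering. There is a bounded $\psi$, independent of $k$, such that
\begin{equation}\label{eq:psi}
\nu\ge\tfrac15,\qquad \eta LP_k\le\tfrac34,\qquad Q_k\le\tfrac29\nu\qquad\text{for all }k.
\end{equation}
If $\eta L\le\eps^2/100$, the same holds for any functions $r_k=1-s_k\in[0,1)$ of $B$ with $t\le s_k\le2t+\eps/18$.
\end{lemma}
\begin{proof}
\emph{The last assertion.} Let $\tau=\eps/36$ and $\bar t=\E[t\mid t\le\tau]$. A density proportional to $t^{-\alpha}$ on $(0,\tau)$ has mean $\eps\tau/(1+\eps)$. The increasing factor $(1-t)^{\alpha-1}$ can only raise the mean, so $\bar t\ge\eps\tau/2$. Set $\psi=t/\bar t$ on $\{t\le\tau\}$ and $\psi=1$ elsewhere. Then $\E\psi=\nu=1$, and everywhere $\psi/t\le1/\bar t$ and $\psi\le2/\eps$. Since $1-r_k^2\ge t$, and $s_k\le4\tau$ on $\{t\le\tau\}$,
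\[
P_k\le\frac1{\bar t}\le\frac{72}{\eps^2},\qquad Q_k\le4\tau\,\E(1-\psi)^2\le4\tau\,\E\psi^2\le\frac{8\tau}\eps=\frac29.
\]

\emph{The case $\alpha>3/5$.} The previous step covers vanishing tempering, and constant tempering with $\sigma\le\eps/18$. For constant $\sigma>\eps/18$, take $\psi=1$. Then $\nu=1$, $Q_k=0$ and $P_k\le18/\eps$.

\emph{The case $\alpha\le3/5$ with constant tempering.} Let
\[
b=\E(1-r^2)=1-\rho^2\alpha(1+\alpha)/2\in[0.52,1],\qquad c=\sqrt{3/(4b)}\in[0.866,1.201],
\]
and take $\psi=c(1-r^2)$. Then $P=3/4$ and $\nu=\sqrt{3b}-1\ge0.248$. The function $\chi(r)=(1-r)/(1+r)\le1$ satisfies
\[
r^2\chi\le r(1-r)/2\le1/8,\qquad r^4\chi\le r^3(1-r)/2\le27/512<0.053.
\]
If $c\ge1$, then $1-\psi=r^2-(c-1)(1-r^2)$ is a difference of nonnegative terms. Hence $(1-\psi)^2\le\max\{r^4,0.201^2\}$ and $Q\le0.053$. If $c<1$, then $\nu>1/2$ and $0\le1-\psi\le0.134+r^2$. Hence $Q\le0.134^2+0.268/8+0.053<0.105$. In both cases $Q+0.002\le2\nu/9$.

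\emph{The case $\alpha\le3/5$ with vanishing tempering.} Use the weight just constructed for $\rho=1$. Since $r_k\le B$, we have $P_k\le3/4$. Since $|1-\psi|\le1$, $|\chi'|\le2$ and $B-r_k\le10^{-3}$, we have $Q_k\le Q+0.002$.
\end{proof}

Fix this $\psi$, and define the kinetic energy, the total energy and the dissipation by
\begin{gather*}
T_k=\frac\eta2\E\|v_k\|^2,\qquad V_k=F_k+T_k-\eta\ip{g_k}{\E[\psi v_k]},\\
Y_k=\frac\eta2\big(X_k^2+\|g_k\|^2\big),\qquad\text{where } X_k^2=\E\big[(1-r_k^2)\|v_{k-1}\|^2\big].
\end{gather*}

\begin{lemma}[Energy Dissipation]\label{lem:energy}
If \eqref{eq:psi} holds, then $V_0\le F_0$ and
\[
\tfrac18(F_k+T_k)\le V_k\le2(F_k+T_k)\quad(k\ge0),\qquad V_k\le V_{k-1}-\tfrac1{90}Y_k\quad(k\ge1).
\]
\end{lemma}
\begin{proof}
Since $v_0=g_0$, we have $V_0=F_0-\frac\eta2\nu\|g_0\|^2\le F_0$. From $\|g_k\|^2\le2LF_k$ and $\E\psi^2\le P_k$ we get
\[
\eta|\ip{g_k}{\E[\psi v_k]}|\le2\sqrt{\eta LP_k}\sqrt{F_kT_k}\le\tfrac78(F_k+T_k),
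\]
which proves the two-sided bound.

Fix $k\ge1$ and abbreviate $g=g_k$, $v=v_{k-1}$, $r=r_k$, $s=s_k$ and $\Delta=g_k-g_{k-1}$. Inequality \eqref{eq:interp} and the recursion for $v_k$ give
\begin{align*}
F_k-F_{k-1}&\le-\eta\ip g{\E v}-\|\Delta\|^2/(2L),\\
\|v_k\|^2-\|v\|^2&=-(1-r^2)\|v\|^2+2r\ip gv+\|g\|^2,\\
\ip{g_k}{v_k}-\ip{g_{k-1}}v&=\|g\|^2-s\ip gv+\ip\Delta v.
\end{align*}
Combining these,
\[
\frac2\eta(V_k-V_{k-1})\le-X_k^2-\nu\|g\|^2-2\ip g{\E[(1-\psi)sv]}-2\ip\Delta{\E[\psi v]}-\frac{\|\Delta\|^2}{\eta L}.
\]
By Cauchy--Schwarz, $\|\E[\psi v]\|^2\le P_kX_k^2$ and $\|\E[(1-\psi)sv]\|^2\le Q_kX_k^2$. So the two terms containing $\Delta$ sum to at most $\eta LP_kX_k^2\le\frac34X_k^2$. The remaining cross term is at most
\[
2\sqrt{2\nu/9}\,X_k\|g\|\le\sqrt{8/9}\,\big(\tfrac14X_k^2+\nu\|g\|^2\big).
\]
As $\sqrt{8/9}\le17/18$, the whole right side is at most $-\frac1{18}(\frac14X_k^2+\nu\|g\|^2)\le-\frac1{90}(X_k^2+\|g\|^2)$.
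\end{proof}

To turn dissipation into a rate, we follow the point at which the method would come to rest if all later gradients were zero. For positive tempering parameters, define
\begin{gather*}
\beta_k=\sum_{j\ge0}r_{k+1}\cdots r_{k+j},\qquad d_k=\E\beta_k,\qquad y_k=x_k-\eta\E[\beta_kv_k],\\
U_k=\frac{\|y_k\|^2}{2\eta}-\frac\eta2d_k\E\big[\beta_k\|v_k\|^2\big],\qquad \Phi_k=U_k+720\,\ell_k^{1+\alpha}V_k.
\end{gather*}
For constant tempering, $\beta_k=1/s$ and $d_k=d_{\alpha,\lambda}$.

\begin{lemma}[Lyapunov Function]\label{lem:lyap}
Let $\eta\le\bar\eta$, with vanishing tempering or constant $\lambda>0$. Then
\begin{gather}
\Phi_0+d_0F_0\le\frac{R^2}{2\eta}+720\,\ell_0^{1+\alpha}F_0,\qquad \Phi_k\ge86\,\ell_k^{1+\alpha}(F_k+T_k),\label{eq:phibounds}\\
\Phi_k-\Phi_{k-1}\le-\big(1-2880(\ell_k-\ell_{k-1})\big)\,\ell_k^\alpha(F_k+T_k)\qquad(k\ge1).\label{eq:phidec}
\end{gather}
\end{lemma}
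\begin{proof}
\emph{Size of $\beta_k$.} The sequence $r_k$ is nondecreasing. Hence so are $\beta_k$ and $d_k$, and $\beta_k\ge1/s_k$. Moreover,
\[
\frac1{s_{k+1}}-\frac1{s_k}=\frac{B(\sigma_k-\sigma_{k+1})}{s_ks_{k+1}}\le\ell_{k+1}-\ell_k\le\frac12,
\]
so $1+r_{k+1}(2/s_{k+1})\le2/s_k$. By induction on the number of terms, simultaneously for all $k$, every partial sum of $\beta_k$ is at most $2/s_k$. Lemma \ref{lem:mix} now gives
\begin{equation}\label{eq:beta}
d_k\ge\ell_k^\alpha,\qquad d_k\beta_k\le4\ell_k^{1+\alpha}.
\end{equation}
Thus $U_k\ge-4\ell_k^{1+\alpha}T_k$, and the lower bound on $\Phi_k$ follows from Lemma \ref{lem:energy}.

\emph{Motion of $y_k$.} Set $y_{-1}=x_0$. The identity $\beta_{k-1}=1+r_k\beta_k$ gives $y_k=y_{k-1}-\eta d_kg_k$ for $k\ge1$, and this also holds for $k=0$. Therefore
\begin{align*}
\frac{\|y_k\|^2-\|y_{k-1}\|^2}{2\eta}
&=-d_k\ip{g_k}{x_k}+\frac\eta2d_k\E\big[\beta_k(2\ip{g_k}{v_k}-\|g_k\|^2)\big]\\
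&\le-d_kF_k+\frac\eta2d_k\E\big[\beta_k(\|v_k\|^2-r_k^2\|v_{k-1}\|^2)\big].
\end{align*}
At $k=0$ this says $U_0+d_0F_0\le R^2/(2\eta)$, which completes \eqref{eq:phibounds}. For $k\ge1$, monotonicity of $d_k\beta_k$ and \eqref{eq:beta} give
\[
U_k-U_{k-1}\le-d_kF_k+\frac\eta2\E\big[(d_{k-1}\beta_{k-1}-d_k\beta_kr_k^2)\|v_{k-1}\|^2\big]\le-d_kF_k+4\ell_{k-1}^{1+\alpha}Y_k.
\]

\emph{Adding the energy.} By Lemma \ref{lem:energy},
\[
\Phi_k-\Phi_{k-1}\le-d_kF_k-4\ell_{k-1}^{1+\alpha}Y_k+720(\ell_k^{1+\alpha}-\ell_{k-1}^{1+\alpha})V_k.
\]
Since $1-r_k^2\ge1/\ell_k$, we have $T_k\le\eta(\E\|v_{k-1}\|^2+\|g_k\|^2)\le2\ell_kY_k$. Also $\ell_k^{1+\alpha}\le2\ell_{k-1}^{1+\alpha}$ and $\ell_k^{1+\alpha}-\ell_{k-1}^{1+\alpha}\le2\ell_k^\alpha(\ell_k-\ell_{k-1})$. Hence
\begin{equation}\label{eq:general}
\Phi_k-\Phi_{k-1}\le-d_kF_k-\ell_k^\alpha T_k+2880(\ell_k-\ell_{k-1})\ell_k^\alpha(F_k+T_k),
\end{equation}
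and \eqref{eq:phidec} follows from $d_k\ge\ell_k^\alpha$.
\end{proof}

\begin{theorem}[Accelerated Convex Convergence]\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:convex}, TFGD with vanishing tempering and $\eta\le\bar\eta$ satisfies
\begin{equation}\label{eq:main}
F_K\le\frac{R^2}{172\,\eta\,\ell_K^{1+\alpha}}+9\Big(\frac{\ell_0}{\ell_K}\Big)^{1+\alpha}F_0\qquad(K\ge1).
\end{equation}
In particular, for $\eta=\bar\eta$ there is an absolute constant $C$ such that
\begin{equation}\label{eq:rate}
\Loss(\theta_K)-\Loss^*\le\frac{C\,L\|\theta_0-\theta^*\|^2}{(1-\alpha)^2K^{1+\alpha}}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] For a given $K\ge3$, the choice $\alpha=1-1/\ln K$, $\eta=\bar\eta$ gives $F_K\le eCLR^2(\ln K)^2/K^2$.
\item[(b)] For fixed $\alpha$, $\eta$, loss and starting point, $F_K=o(K^{-1-\alpha})$.
\item[(c)] For every $K\ge1$, every schedule $\lambda_k\ge0$ and every $\eta\le1/L$, some loss on $\mathbb R$ has $F_K\ge LR^2/(10K^{1+\alpha})$.
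\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:schedule} and \eqref{eq:phidec}, $\Phi_k-\Phi_{k-1}\le-\frac12\ell_k^\alpha(F_k+T_k)$. So $\Phi_K\le\Phi_0$, and \eqref{eq:phibounds} gives \eqref{eq:main}. To obtain \eqref{eq:rate}, insert
\[
1/\bar\eta\le100L/\eps^2,\qquad \ell_0^{1+\alpha}\le10^6/\eps^2,\qquad \ell_K^{1+\alpha}\ge10^{-8}K^{1+\alpha},\qquad F_0\le LR^2/2.
\]
Part (a) follows from $K^{1/\ln K}=e$.

For (b), summing the decrements of $\Phi_k$ shows that $\sum_k\ell_k^\alpha V_k<\infty$. Since $V_k$ is nonincreasing, $K^{1+\alpha}F_K\lesssim\sum_{K/2\le k\le K}\ell_k^\alpha V_k\to0$.

For (c), let $S_K$ be the sum of all the weights in \eqref{eq:update} over the steps $k<K$. Put $\tau=R/(1+2\eta LS_K)$ and $\theta_0=R$. Take the Huber loss equal to $L\theta^2/2$ for $|\theta|\le\tau$ and to $L\tau|\theta|-L\tau^2/2$ otherwise. By induction, the gradients up to time $K$ equal $L\tau$, and the iterates decrease to $\theta_K=\tau(1+\eta LS_K)\ge\tau$. Thus
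\begin{equation}\label{eq:huber}
\bar F_K\ge F_K=\frac{LR^2}{2+4\eta LS_K}.
\end{equation}
Tempering only reduces the weights, so \eqref{eq:moments} with $\lambda=0$ gives $S_K\le2K^{1+\alpha}$.
\end{proof}

\begin{theorem}[Strongly Convex Convergence]\label{thm:strong}
Suppose also that $\Loss$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Take $\eta=\bar\eta$ and constant tempering with $\ell^{1+\alpha}=2/(\eta\mu)$. Then
\[
F_K\le9\Big(1+\frac1{1442\,\ell}\Big)^{-K}F_0,\qquad \ell\le\Big(\frac{200\kappa}{(1-\alpha)^2}\Big)^{1/(1+\alpha)}.
\]
For $\kappa\ge3$ and $\alpha=1-1/\ln\kappa$, we have $\ell=\mathcal O(\sqrt\kappa\ln\kappa)$.
\end{theorem}
\begin{proof}
Here $\|x_k\|^2\le2F_k/\mu$ and $\E\beta_k^2\le\ell^{1+\alpha}$. Hence
\[
\frac{\|y_k\|^2}{2\eta}\le\frac{\|x_k\|^2}\eta+\eta\,\E\beta_k^2\;\E\|v_k\|^2\le2\ell^{1+\alpha}(F_k+T_k),
\]
and so $\Phi_k\le1442\,\ell^{1+\alpha}(F_k+T_k)$. By \eqref{eq:phidec}, $(1+1/(1442\ell))\Phi_k\le\Phi_{k-1}$. By \eqref{eq:phibounds}, $\Phi_0\le721\ell^{1+\alpha}F_0$ and $\Phi_K\ge86\ell^{1+\alpha}F_K$, which proves the rate. The bounds on $\ell$ follow from $1/\bar\eta\le100L/\eps^2$ and $1/(1+\alpha)\le(1+\eps)/2$.
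\end{proof}

We now study constant tempering without strong convexity. Write
\[
(1-\rho z)^\alpha=1-\sum_{j\ge1}p_jz^j,\qquad\text{so that } p_j\ge0\text{ and }\sum_{j\ge1}p_j=1-\sigma^\alpha.
\]
In terms of the formal series $\hat\theta=\sum_k(\theta_k-\theta_0)z^k$ and $\hat g=\sum_kg_kz^k$, the method reads
\begin{equation}\label{eq:gf}
(1-z)(1-\rho z)^\alpha\,\hat\theta=-\eta z\,\hat g.
\end{equation}

\begin{lemma}[Overshoot Bound]\label{lem:overshoot}
For constant $\lambda\ge0$, $\eta\le\bar\eta$ and $K\ge1$,
\[
\max_{k\le K}\|x_k\|\le23RH_K,\qquad \bar F_K\le\frac{57R^2H_K}{(1-\alpha)\eta K}.
\]
\end{lemma}
\begin{proof}
Let $G_k=\sum_{i\le k}g_i$, $G_{-1}=0$ and $q_k=1-\sum_{j=1}^kp_j$. Dividing \eqref{eq:gf} by $1-z$ and comparing coefficients gives
\[
q_kx_k+\sum_{j=1}^kp_j(x_k-x_{k-j})=q_kx_0-\eta G_{k-1}.
\]
By convexity, the inner product of the left side with $g_k$ is at least $F_k-\sum_{j=1}^kp_jF_{k-j}$. Summing over $k\le m$, we get
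\[
\sum_{k=0}^mq_{m-k}F_k+\frac\eta2\|G_m\|^2\le\Big\langle\sum_{k=0}^mq_kg_k,x_0\Big\rangle+\frac\eta2\sum_{k=0}^m\|g_k\|^2.
\]
The $q_k$ are nonnegative and decrease from $q_0=1$. So $\sum_{k\le m}q_kg_k$ is a convex combination of $G_0,\dots,G_m$. Lemma \ref{lem:energy} and $\eta L\le1$ bound the last term by $\eta LF_0+90F_0\le91R^2/(2\eta)$. Hence
\begin{equation}\label{eq:zf}
\sum_{k=0}^mq_{m-k}F_k+\frac\eta2\|G_m\|^2\le R\max_{k\le m}\|G_k\|+\frac{91R^2}{2\eta}.
\end{equation}
Applying this at the indices where $\|G_m\|$ equals its running maximum shows that $\eta\|G_k\|\le(1+\sqrt{92})R\le11R$ for all $k$. Since $\theta_k-\theta_0=-\eta\sum_{j<k}w_j\rho^jG_{k-1-j}$, we obtain $\|x_k\|\le R+11Rh_K\le23RH_K$ for $k\le K$.

The right side of \eqref{eq:zf} is now at most $57R^2/\eta$. Moreover $q_K\ge\sigma^\alpha$, and comparison with $\rho=1$ gives
\[
q_K\ge\prod_{j=1}^K(1-\alpha/j)\ge(1-\alpha)\prod_{j=2}^K(1-1/j)^\alpha=(1-\alpha)K^{-\alpha}.
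\]
So $q_K\ge(1-\alpha)/H_K$, and \eqref{eq:zf} with $m=K-1$ bounds $\bar F_K$.
\end{proof}

The next lemma lets us pass to the last iterate.

\begin{lemma}[Energy Decay]\label{lem:decay}
Let $\lambda\ge0$ be constant, $\eta\le\bar\eta$ and $K\ge1$. If $\|x_k\|\le D$ for all $k\le K$, then $V_K\lesssim D^2/(\eta KH_K)$.
\end{lemma}
\begin{proof}
\emph{Step 1: comparing two buffers.} Write $v_k^{(r)}=\sum_{j\le k}r^jg_{k-j}$, and let $0\le r'\le r\le\rho$ with $r<1$. By \eqref{eq:gf},
\[
\eta\sum_k\big(v_k^{(r)}-v_k^{(r')}\big)z^k=-(r-r')\,\frac{1-z}{1-rz}\,\frac{(1-\rho z)^\alpha}{1-r'z}\,\hat\theta.
\]
The coefficients of $(1-z^j)/(1-rz)$ have absolute sum $2(1-r^j)/(1-r)$. So the first fraction has absolute coefficient sum $2$. Since $(1-\rho z)^\alpha=\sigma^\alpha+\sum_jp_j(1-z^j)$, the second has absolute coefficient sum at most $2(1-\rho r')^\alpha/(1-r')$. Using $\|\theta_j-\theta_0\|\le2D$ and $1-\rho r'\le2(1-r')$, we find
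\begin{equation}\label{eq:compare}
\eta\big\|v_k^{(r)}-v_k^{(r')}\big\|\le16(1-r')^\alpha D\qquad(k\le K).
\end{equation}

\emph{Step 2: the slowly damped buffers.} Let $M\ge1$ be a constant to be chosen; in this step and the next, implied constants do not depend on $M$. Fix integers $m\ge0$ and $N\ge M$ with $m+N\le K$, and let $m\le k\le m+N$. Put
\begin{gather*}
\gamma=\max\{\sigma,M/N\},\qquad A=\frac{\gamma^\alpha D^2}{\eta N},\qquad J=\{\gamma/2\le t\le\gamma\},\\
a_k^2=\E\big[\|v_k\|^2\mid J\big],\qquad Z_k^2=\E\big[\max\{s,\gamma\}\|v_k\|^2\big].
\end{gather*}
The density of $t$ gives $\PP(J)\gtrsim\gamma^{1-\alpha}$, and $\gamma/2\le s\le2\gamma$ on $J$. With \eqref{eq:moments}, Cauchy--Schwarz and Lemma \ref{lem:energy}, this yields
\begin{equation}\label{eq:four}
\begin{gathered}
a_k^2\lesssim\gamma^{\alpha-2}\min\{X_{k+1}^2,Z_k^2\},\qquad a_k^2\lesssim\gamma^{\alpha-1}V_m/\eta,\\
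\|\E v_k\|^2\le2\gamma^{-\alpha}Z_k^2,\qquad T_k\le\eta Z_k^2/(2\gamma).
\end{gathered}
\end{equation}
If $\gamma=\sigma$, then $Z_k\le X_{k+1}$. Otherwise $\gamma=M/N$. The event $\{s<\gamma\}$ has probability at most $2\gamma^{1-\alpha}$ by \eqref{eq:moments}. On this event, comparison with the buffers in $J$ through \eqref{eq:compare} gives $\|v_k\|\le a_k+32\gamma^\alpha D/\eta$. Hence $Z_k^2\lesssim X_{k+1}^2+\gamma^{2+\alpha}D^2/\eta^2$. In both cases Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:W}
W:=\eta\sum_{k=m}^{m+N}Z_k^2\lesssim V_m+M^2A.
\end{equation}

\emph{Step 3: summing over the window.} Let $u_k=\E[v_k\mid J]$, so that $\|u_k\|\le a_k$ and $g_k=u_k-u_{k-1}+\E[sv_{k-1}\mid J]$. Then
\[
F_k\le\ip{g_k}{x_k}=\ip{u_k}{x_k}-\ip{u_{k-1}}{x_{k-1}}+\eta\ip{u_{k-1}}{\E v_{k-1}}+\ip{\E[sv_{k-1}\mid J]}{x_k}.
\]
Sum over $m<k\le m+N$. Monotonicity of $V_k$, \eqref{eq:four} and Cauchy--Schwarz give
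\[
NV_{m+N}\le2\sum_{k=m+1}^{m+N}(F_k+T_k)\lesssim D\sqrt{\gamma^{\alpha-1}V_m/\eta}+\frac W\gamma+D\sqrt{\gamma^\alpha NW/\eta}.
\]
Divide by $N$ and use $\gamma N\ge M$, followed by \eqref{eq:W}:
\[
V_{m+N}\lesssim\sqrt{AV_m}+\frac WM+\sqrt{AW}\lesssim\frac{V_m+W}M+MA\lesssim\frac{V_m}M+MA.
\]

\emph{Step 4: iteration.} Choose $M$ large in terms of $\alpha$. Since $\gamma^\alpha\le M/H_N$, there is a constant $C_\alpha$ with
\[
V_{m+N}\le\frac1{10}V_m+\frac{C_\alpha D^2}{\eta NH_N}.
\]
After enlarging $C_\alpha$, this also holds for $1\le N<M$, because $V_k\le F_0\le D^2/(2\eta)$. For $2\le k\le K$, take $m=\lfloor k/2\rfloor$ and $N=k-m$. Then $kH_k\le9mH_m$ and $kH_k\le4NH_N$, so
\[
kH_kV_k\le\tfrac9{10}\,mH_mV_m+4C_\alpha D^2/\eta.
\]
As $H_1V_1\le D^2/(2\eta)$, induction on $k$ completes the proof.
\end{proof}

\begin{theorem}[Exact Rate for Constant Tempering]\label{thm:constant}
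Let $\lambda\ge0$ be constant and $K\ge2$.
\begin{enumerate}
\item[(a)] If $\eta\le\bar\eta$, then $\max\{F_K,\bar F_K\}\lesssim R^2H_K/(\eta K)$. If also $\lambda>0$, then
\begin{equation}\label{eq:repair}
\bar F_K\le\frac{R^2}{2\eta\,d_{\alpha,\lambda}K}+\frac{720F_0}{(1-e^{-\lambda})K}.
\end{equation}
\item[(b)] For every $\eta>0$ and $R>0$, some loss on $\mathbb R$ has
\[
\min\{F_K,\bar F_K\}\ge10^{-4}\,\frac{LR^2}K\max\{1,\eta LH_K\}.
\]
\end{enumerate}
Thus for $\eta=\bar\eta$ the worst-case values of $F_K$ and $\bar F_K$ are both $\Theta\big(LR^2\min\{K^\alpha,d_{\alpha,\lambda}\}/K\big)$, with constants depending only on $\alpha$.
\end{theorem}
\begin{proof}
(a) Lemma \ref{lem:overshoot} bounds $\bar F_K$. Lemma \ref{lem:decay} with $D=23RH_K$ bounds $F_K\le8V_K$. For \eqref{eq:repair}, sum \eqref{eq:phidec} to get $d_{\alpha,\lambda}\sum_{k\ge1}F_k\le\Phi_0$, and apply \eqref{eq:phibounds}.

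(b) If $\eta LH_K<32$, use \eqref{eq:huber} with $S_K\le2KH_K$. It gives the lower bound $LR^2/(258K)$, which suffices.

Now let $\eta LH_K\ge32$. We use a loss that is steep on one side of its minimizer and nearly flat on the other. Put $\xi=LR/(2K)$, $\Loss'(\theta)=\max\{L\theta,-\xi\}$, $\Loss(0)=0$ and $\theta_0=R$. Then $g_0=LR$ and every $g_i\ge-\xi$. For $1\le k\le K$ this gives
\[
\theta_k=R-\eta\sum_{i<k}h_{k-i}g_i\le R-\eta h_k(LR-K\xi)=R-\tfrac12\eta LRh_k.
\]
For $K/4\le k\le K$, \eqref{eq:moments} gives $h_k\ge H_K/8$, so $\eta Lh_k\ge4$ and $\theta_k\le-\eta LRh_k/4\le-\xi/L$. Therefore
\[
F_k\ge\frac{\xi|\theta_k|}2\ge\frac{\eta L^2R^2H_K}{128K}.
\]
This range of $k$ contains $K$ and at least half of the indices $0,\dots,K-1$.
\end{proof}

For $\eta=1/L$, \eqref{eq:repair} has the first term of \eqref{eq:claim}, but its remainder is of order $1/K$. Our last theorem shows why the step $1/L$ cannot be kept for every $\alpha$.

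\begin{theorem}[Necessity of the Step Restriction]\label{thm:step}
Let $\alpha\ge2/3$ and $\eta L\ge225(1-\alpha)^2$. For every sufficiently small constant $\lambda>0$, there are a loss on $\mathbb R^3$ and a starting point with $\inf_kF_k>0$. In particular, this applies to $\eta=1/L$ when $\alpha\ge14/15$.
\end{theorem}
\begin{proof}
We prescribe the gradients first and construct the loss afterwards.

\emph{A rotating gradient.} Identify $\mathbb R^2$ with $\mathbb C$. Let $N=\lfloor1/\eps\rfloor\ge3$, $\omega=2\pi/N\in[2\pi\eps,8\pi\eps/3]$ and $\zeta=e^{\mathrm i\omega}$. Put $c=(1-\zeta)(1-\rho\bar\zeta)^\alpha/\eta$. At $\rho=1$ we have $L/c=Ae^{\mathrm i\varphi}$, where
\[
0<\varphi=\frac{\eps(\pi-\omega)}2\le\frac\omega4,\qquad A=\frac{\eta L}{(2\sin(\omega/2))^{1+\alpha}}\ge\frac{225\,\eps^\eps}{(8\pi/3)^2}>2.
\]
So $L/c-1$ has positive imaginary part, while $e^{-\mathrm i\omega/2}(L/c-1)$ has imaginary part $\sin(\omega/2)-A\sin(\omega/2-\varphi)<0$. Hence $|\arg(1/c-1/L)|<\pi/N$. Fix $\lambda>0$ small enough that this still holds and $\eta Ld_{\alpha,\lambda}>1$.

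Feed the gradients $c\zeta^k$ into \eqref{eq:update}. The resulting points $\phi_k\in\mathbb C$ satisfy $\phi_{k+1}-\phi_k=(\zeta-1)\zeta^k+\mathcal O(\rho^k)$, so we can choose $\phi_0$ with $\phi_k-\zeta^k\to0$. The points $b_k=\phi_k-c\zeta^k/L$ are bounded and equal $c\zeta^k(1/c-1/L)+o(1)$. Hence there is $m\ge1$ with $\eta Lh_m>1$ and
\begin{equation}\label{eq:polygon}
\ip{c\zeta^k}{b_k}\ge\ip{c\zeta^j}{b_k}\qquad\text{for all }k\ge m\text{ and all }j.
\end{equation}

\emph{A third coordinate for the first $m$ steps.} Feed into \eqref{eq:update} the scalar gradients $\xi_k=1-\delta k$ for $k<m$ and $\xi_k=0$ for $k\ge m$. Call the resulting points $a_k$, with $a_0=0$, and put $u_k=a_k-\xi_k/L$. At $\delta=0$, the difference $u_k-u_{k+1}$ equals $\eta h_{k+1}>0$ for $k<m-1$ and $\eta h_m-1/L>0$ for $k=m-1$. For $k\ge m$ it is positive whenever $\xi_0,\dots,\xi_{m-1}>0$. So for small $\delta>0$ the sequence $u_k$ is strictly decreasing and $\xi_0>\dots>\xi_m=0$.

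Take the convex piecewise affine function with breakpoints $(u_k+u_{k+1})/2$ for $k<m$, slope $\xi_k$ at $u_k$, and value zero on its leftmost piece. Let $f_k$ be the affine piece active at $u_k$, so that $f_k=0$ for $k\ge m$. There is $\Delta>0$ such that $f_k(u_k)\ge f_j(u_k)+\Delta$ whenever $f_j\ne f_k$.

\emph{The loss.} For $M>0$, define on $\mathbb C\times\mathbb R$
\[
\Psi(b,u)=\max_{j\ge0}\big\{\ip{c\zeta^j}b+M^2f_j(u/M)\big\}.
\]
Only finitely many distinct affine functions occur. Choose $M$ with $M^2\Delta\ge2|c|\sup_k|b_k|$. Then $j=k$ attains the maximum at $(b_k,Mu_k)$: use the margin $\Delta$ if $f_j\ne f_k$, and \eqref{eq:polygon} if $j,k\ge m$. Thus $(c\zeta^k,M\xi_k)\in\partial\Psi(b_k,Mu_k)$. The terms with $j\ge m$ show that $\Psi\ge0$, and $\Psi(0,Mu_m)=0$.

Let $\Loss(\theta)=\min_y\{\Psi(y)+\frac L2\|\theta-y\|^2\}$ be the Moreau envelope. It is convex, has an $L$-Lipschitz gradient, has the same minimizers as $\Psi$, and satisfies $\nabla\Loss(y+g/L)=g$ whenever $g\in\partial\Psi(y)$ \cite{bauschke}. So $\nabla\Loss(\phi_k,Ma_k)=(c\zeta^k,M\xi_k)$, and the points $\theta_k=(\phi_k,Ma_k)$ are the TFGD iterates for $\Loss$. Finally, $F_k\ge\|g_k\|^2/(2L)\ge|c|^2/(2L)$ for all $k$.
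\end{proof}

\section{Implementation}\label{sec:impl}

A direct evaluation of \eqref{eq:update} stores every gradient. The single-buffer recursion proposed in \cite{naifar} does not involve $\alpha$: it is the heavy-ball method with momentum $e^{-\lambda}$. The fractional rate can instead be kept with one buffer per dyadic time scale. Approximations by sums of exponentials also appear in \cite{yarotsky,lee}. Here the proof applies directly to the compressed method, so there is no approximation error to propagate.

Fix a horizon $K$, use the schedule \eqref{eq:schedule}, and let $I=\lceil\log_2\ell_K\rceil$. Let $\tilde t$ be the smallest of the numbers $1,2^{-1},\dots,2^{-I}$ that is at least $t$, and put $\pi_i=\PP(\tilde t=2^{-i})$.

\begin{table}[htbp]
\centering
\caption{Dyadic TFGD}\label{tab:alg}
\begin{tabular}{|l|l|}
\hline
\textbf{Step} & \textbf{Operation}\\
\hline
1. Start & $v^i\gets0$ for $0\le i\le I$\\
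\hline
2. Gradient & $g_k\gets\nabla\Loss(\theta_k)$\\
\hline
3. Buffers & $v^i\gets(1-1/\ell_k)(1-2^{-i})\,v^i+g_k$ for $0\le i\le I$\\
\hline
4. Move & $\theta_{k+1}\gets\theta_k-\eta\sum_i\pi_iv^i$, then return to Step 2\\
\hline
\end{tabular}
\end{table}

\begin{lemma}[Logarithmic Memory]\label{lem:dyadic}
For every $\alpha\in(0,1)$, the method of Table \ref{tab:alg} with $\eta=(1-\alpha)^2/(100L)$ satisfies \eqref{eq:main} and \eqref{eq:rate}. It stores $I+1=\mathcal O(\log(2K/(1-\alpha)))$ buffers. Each step costs one gradient and $\mathcal O(nI)$ arithmetic operations.
\end{lemma}
\begin{proof}
The method is the mixture of Lemma \ref{lem:mix} with $s_k=\sigma_k+\rho_kt$ replaced by $\tilde s_k=\sigma_k+\rho_k\tilde t$. Since $t\le\tilde t\le2t+\sigma_K$, for $k\le K$ we have
\[
t\le s_k\le\tilde s_k\le2s_k\le2t+\eps/18.
\]
So the last assertion of Lemma \ref{lem:psi}, and with it Lemma \ref{lem:energy}, applies up to time $K$. The proof of Lemma \ref{lem:lyap}, with $1-\tilde t$ in place of $B$, gives $1/\tilde s_k\le\beta_k\le2/\tilde s_k$. The only change in \eqref{eq:beta} is that its first inequality becomes $d_k\ge\ell_k^\alpha/2$. Thus \eqref{eq:phibounds} and \eqref{eq:general} remain valid. Since $2880\cdot10^{-4}<1/2$, we still have $\Phi_K\le\Phi_0$, and both bounds follow as before.
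\end{proof}

\section{Application to Logistic Classification}\label{sec:app}

The experiments of \cite{naifar} concern binary classification with standardized features and $\alpha=0.6$. Consider the average logistic loss on $n$ standardized features, with penalty $\frac\mu2\|\theta\|^2$. The feature covariance has trace $n$, so we may take $L=n/4+\mu$. With $\alpha=0.6$, $\eta=1/L$ and $1-e^{-\lambda}=(\mu/(2L))^{5/8}$, Theorem \ref{thm:strong} gives relative accuracy $\delta\le1/2$ after $\mathcal O((L/\mu)^{5/8}\log(1/\delta))$ full-gradient steps. The standard bound for gradient descent is $\mathcal O((L/\mu)\log(1/\delta))$. Without the penalty, Theorem \ref{thm:main} gives the rate $\mathcal O(K^{-1.6})$ whenever a minimizer exists. These statements compare orders of growth. Our constants are large, and we make no empirical claim.

\section{Conclusion and Future Work}\label{sec:conc}

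The worst-case behavior of TFGD on smooth convex losses depends on how its memory is tempered:
\begin{itemize}
\item \textbf{Vanishing Tempering} gives the last-iterate rate $K^{-1-\alpha}$, which is the best exponent for any schedule, and logarithmic memory suffices (Theorem \ref{thm:main}, Lemma \ref{lem:dyadic}).
\item \textbf{Constant Tempering} gives the exact order $\min\{K^\alpha,d_{\alpha,\lambda}\}/K$, because an early gradient can carry the iterate far past the minimizer (Theorem \ref{thm:constant}). It does accelerate under strong convexity (Theorem \ref{thm:strong}).
\end{itemize}

\textbf{Future Directions.} We leave open:
\begin{itemize}
\item the largest $\alpha$ for which $\eta=1/L$ converges for all constant $\lambda$, which lies between $3/5$ and $14/15$;
\item the smallest $a$ for which $\lambda_k\sim a/k$ gives the rate $K^{-1-\alpha}$;
\item whether the factor $\log^2K$ in Theorem \ref{thm:main}(a) is necessary;
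\item sharp rates with stochastic gradients, which are not treated here.
\end{itemize}

\end{document}
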